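# Failure of the Nelder-Mead Simplex Method on Smooth Strictly Convex Functions in Two Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** McKinnon showed that the Nelder-Mead method can converge to a non-minimizer of a strictly convex function of two variables. His examples have at most three continuous derivatives, and their mechanism cannot operate on smoother functions. We show that the failure persists under infinite differentiability. There is a $C^\infty$ strictly convex function on $\mathbb R^2$, with bounded level sets and with Hessian positive definite at all points but one, on which the standard method, started from a suitable triangle, converges to a nonstationary point. A second example is twice differentiable everywhere, has Hessian between two positive multiples of the identity, and is $C^\infty$ off one level curve. From a suitable start, the triangles wind around that curve forever. The case of a Hessian that is both continuous and everywhere positive definite remains open.

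## 1. Introduction

The simplex method of Nelder and Mead [8] minimizes a function by comparing its values at the vertices of a moving simplex. After sixty years of heavy use, its behavior is still not understood even for convex functions of two variables.

The basic positive results are due to Lagarias, Reeds, Wright and Wright [5]. For a strictly convex function on $\mathbb R^2$ with bounded level sets, they proved that the three vertex values have a common limit and that the diameters of the triangles tend to zero. The basic negative result is due to McKinnon [7], whose triangles converge to a nonstationary point of a strictly convex function. In his examples the best vertex stays fixed while inside contractions repeat, and he showed that this cannot occur on functions with more than three continuous derivatives.

Two questions were raised in [5]. Does the method find the minimizer when the strictly convex function is smooth? Do the triangles at least converge to some point, or can they travel around a level curve forever?

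Later positive results need additional hypotheses. Lagarias, Poonen and Wright [4] proved convergence to the minimizer in the plane for a restricted method with no expansion steps. They assumed a $C^2$ function with bounded level sets and positive definite Hessian, and they recorded the second question as unresolved. Galántai [3] proved convergence of the simplices under conditions on products of the iteration matrices.

We answer both questions for the standard method in two dimensions. Our main results are:

1. The method can converge to a nonstationary point of a $C^\infty$ strictly convex function with bounded level sets, whose Hessian is positive definite at every other point (Theorem 5.1).
2. The set of limit points can be an entire nonminimal level curve of an everywhere twice differentiable function with $c_1I\preceq\nabla^2f\preceq c_2I$, where $c_1>0$ (Theorem 5.2).

Each example misses the class of [4] narrowly. In the first, the Hessian is singular at one point. In the second, it is continuous except on one curve.

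In contrast with McKinnon's examples, the best vertex keeps moving and infinitely many expansions occur. We show that on functions $y+\psi(x)$, a suitable convex $\psi$ can raise or lower the width of the triangle and its rate of descent independently (Theorem 4.1). For Result 1, the rate of descent decays exponentially while the width decays polynomially. For Result 2, both decay slowly enough that the path has infinite length.

We borrow several ideas. McKinnon's repeated contraction is one ingredient of our runs, and the parabolic scaling in Section 5.2 is that of [4]. Building a convex function around a prescribed trajectory is an established technique; see [1], and see [6] for DFP iterates that accumulate on a circle.

Section 2 fixes notation, and Section 3 establishes the elementary motions of the triangle. Section 4 proves the steering theorem, Section 5 constructs the two examples, and Section 6 lists open questions.

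## 2. The Nelder-Mead Algorithm

### 2.1. Statement of the algorithm

We use the standard coefficients and label the vertices from worst to best, so that $f(p_0)\ge f(p_1)\ge f(p_2)$. With $\bar p=(p_1+p_2)/2$, let $p_r,p_e,p_c,p_{cc}$ be the points $\bar p+\tau(\bar p-p_0)$ for $\tau=1,2,\frac12,-\frac12$. An iteration is *strict* if $f(p_0)>f(p_1)$ and one of the following holds.

| Move | Conditions | $p_0$ is replaced by |
|---|---|---|
| expansion | $f(p_e)<f(p_r)<f(p_2)$ | $p_e$ |
| reflection | $f(p_r)<f(p_1)$, and $f(p_r)>f(p_2)$ or $f(p_e)>f(p_2)$ | $p_r$ |
| outside contraction | $f(p_1)<f(p_r)<f(p_0)$ and $f(p_c)<f(p_r)$ | $p_c$ |
| inside contraction | $f(p_r)>f(p_0)$ and $f(p_{cc})<f(p_0)$ | $p_{cc}$ |

The algorithms of [5] and [8] both make the indicated move. All our iterations are strict, so tie-breaking rules and shrink steps play no role. The algorithm is invariant under affine changes of variables and under increasing transformations of $f$.

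A *run* is a finite sequence of strict iterations. Its *trial points* are the new points appearing in the inequalities used, and its *margin* is the least slack in those inequalities. A run survives any change of the values involved by less than half its margin. For continuous $f$, it also survives small changes of the initial triangle.

### 2.2. Triangles and maneuvers

Triangles are nondegenerate throughout. The letters $c,C$ denote positive constants, and $\asymp$ means equality up to such constants.

The *width* $W$ of a triangle is its extent in the $x$-direction, and its *aspect* is $A=2\,\mathrm{area}/W^2$. Its *long edge* joins a leftmost vertex to a rightmost one.

Let $g=y+\sigma x+\mathrm{const}$. A triangle is *free* for $g$ if the four numbers
$$a=x_1-x_0,\quad b=x_2-x_1,\quad u=g(p_0)-g(p_1),\quad v=g(p_1)-g(p_2)$$
are positive. We then call $p_0$ the *rear* vertex and $p_2$ the *front* vertex. The *pitch* is $\alpha=(u+v)/W$, and the *shape* is the pair $(b/a,v/u)$, whose entries are distinct. On a compact set of shapes, $A\asymp\alpha$.

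Translations, shears $y\mapsto y+\sigma x$, and positive scalings of the axes preserve the class of functions $y+\psi(x)$, up to positive factors. Using them we may assume that $g=y$, that $p_0=0$, and, when convenient, that $W=\alpha=1$.

**Definition 2.1. (Maneuver.)** Let $\Delta$ be free for $y$. A *maneuver* from $\Delta$ to $\Delta'$ consists of a convex function $\psi$ and a run for $y+\psi(x)$ from $\Delta$ to $\Delta'$, such that:

- **(M1)** $\psi$ vanishes on a neighborhood of $(-\infty,x_2]$ and is affine, with slope $\Theta>0$, on a neighborhood of $[x_0',\infty)$. The triangle $\Delta'$ is free for this last affine piece of $y+\psi(x)$.
- **(M2)** All trial points lie in $x>x_0$. All trial points other than $p_2'$ lie in $x<x_2'$, except possibly for reflection points tested in inside contractions.

We call $\Theta$ the *turning* and $D=x_0'-x_0$ the *advance*. After a shear and a translation, $\Delta'$ is free for $y$ with rear vertex $0$; we call this the *normalized output*.

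Maneuvers can be concatenated. A maneuver from $\Delta'$ adds a nonnegative convex function of $x$ that vanishes for $x\le x_2'$. By (M2), this does not reduce the margin of the earlier run. The later run sees only the affine part of the earlier $\psi$.

**Lemma 2.1. (Finitely many maneuvers suffice.)** Suppose that every triangle in a compact set of free triangles has a maneuver whose normalized output, advance and turning satisfy a given open condition. Then these maneuvers can be chosen using finitely many $C^\infty$ functions $\psi$ and finitely many move sequences. The margins, and the slack in (M1), (M2) and the open condition, are bounded below.

**Proof.** Convolution of $\psi$ with a narrow symmetric kernel preserves a maneuver. Each maneuver remains valid on a compact neighborhood of its initial triangle. Take a finite subcover. ∎

## 3. Properties of the Algorithm on Convex Valleys

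### 3.1. Flights and turns

Put $\nu=(1+\sqrt{33})/4\approx1.686$. A *flight* is a run on an affine function.

**Lemma 3.1. (Flights.)** If $g$ is affine and $g(p_0)>g(p_1)>g(p_2)$, then every iteration is an expansion, with margin the current value of $u$. The edges $d_k=p_{k+1}-p_k$ satisfy
$$d_{k+2}=\tfrac12d_{k+1}+2d_k. \tag{3.1}$$

(1) If $x_1,x_2\ge x_0$, then $x_{k+2}\ge x_k$ for all $k$, all trial points lie in $x\ge x_0$, and the triangles are eventually free.

(2) A free triangle remains free. Both $b/a$ and $v/u$ tend to $\nu$, the width grows like $\nu^k$, and the aspect decays like $(2/\nu^2)^k$. The pitch stays within a factor $4/3$ of its initial value, and $va-ub$ alternates in sign.

**Proof.** We have $g(p_2)-g(p_r)=u$ and $g(p_r)-g(p_e)=u+v/2$. This gives the first assertion and (3.1), whose characteristic roots are $\nu$ and $\nu'=\frac12-\nu\approx-1.186$.

For (1), the differences $x_{k+2}-x_k$ obey (3.1) and start nonnegative. The reflection point tested with $p_{k+3}$ is $(p_{k+1}+p_{k+2}+2p_{k+3})/4$. The coefficient of $\nu^k$ in $x_k$ is a positive multiple of $(x_2-x_0)+(|\nu'|-1)(x_1-x_0)>0$.

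For (2), each expansion multiplies $\det(d_k,d_{k+1})$ by $-2$. Also, $d_k+d_{k+1}$ is a positive combination of $d_0$ and $d_1$ whose coefficients have ratio in $[1,\frac43]$. The rest follows from (3.1). ∎

Call a free triangle *ready* if $va>ub$, if $\beta=b/a$ lies in $[0.028,2]$, and if it arose by an expansion from a triangle with $v/u\in[\frac12,5]$. Expansions preserve this last interval. Late in a flight from a free triangle, every second triangle is ready.

**Lemma 3.2. (Turns.)** Let $\Delta$ be ready for $g$, and put $H=(va-ub)/W=AW$. Replace $g$ by
$$f=g+\tau(x-x_1)_+,\qquad \tau=(u+v+H/10)/W .$$
Then the expansion that produced $p_2$ remains strict, and the next iteration is an outside contraction. It is followed by a flight in $x\ge x_1$ with initial edges $(2d_0+3d_1)/4$ and $(d_1-2d_0)/4$, and with initial ratio $v/u\in[4,5]$. All these margins are at least $cH$.

**Proof.** Normalize $g(p_1)=0$ and $x_1=0$, and put $g'=g+\tau x$, so that $f=\max(g,g')$. Then
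$$g'(p_2)=-H+\frac{bH}{10W}\in[-H,-0.9H],\qquad g'(p_0)=g'(p_2)-\frac H{10}.$$
At the previous reflection point $(p_0+p_1+2p_2)/4$, the value of $g'$ is at least $g'(p_2)+H/5$ and at most $-0.7H$. The value of $g$ there is at most $-u/5$. Since $u\ge2v/9\ge2H/9$, the previous expansion remains strict.

Next, $f(p_1)=0<f(p_r)=H/10<u=f(p_0)$, and $f(p_c)=H/20+g'(p_2)/4$. So an outside contraction occurs, and the new order is $p_1,p_c,p_2$. The new ratio $v/u$ is $(32-3b/W)/(8-b/W)$. The worst vertex $p_1$ is leftmost, so Lemma 3.1(1) applies. ∎

A *round* is a turn followed by an even number $k\ge k(\beta)$ of expansions, where $k(\beta)$ is given below. The round is *standard* if $k=k(\beta)$. Taking $a=1$, relation (3.1) gives the result of a standard round:

| Range of $\beta$ | $k(\beta)$ | $a'$ | $b'$ | Range of $b'/a'$ |
|---|---|---|---|---|
| $[0.028,0.16]$ | 6 | $(262+1293\beta)/128$ | $(3637\beta-74)/256$ | $[0.046,0.542]$ |
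| $(0.16,0.51]$ | 4 | $(38+125\beta)/32$ | $(293\beta-42)/64$ | $[0.042,0.528]$ |
| $(0.51,2]$ | 2 | $(6+13\beta)/8$ | $(21\beta-10)/16$ | $[0.028,0.5]$ |

**Lemma 3.3. (Rounds.)** A round ends at a ready triangle and multiplies the width by at least $1.07$. Rounds can be chained without disturbing earlier iterations. There is $\gamma_0>1$ such that any $n$ consecutive standard rounds multiply the aspect by at least $c\gamma_0^n$.

**Proof.** In each row, $b'/a'$ and $W'/W$ increase with $\beta$, so all bounds can be checked at endpoints. Further pairs of expansions move $b/a$ monotonically toward $\nu$ and increase the width. A turn and an even number of expansions preserve the sign of $va-ub$. Hence the new triangle is ready.

The next hinge is placed at the new middle vertex. By Lemma 3.1(1), no earlier vertex lies to its right except the new front vertex. The same holds for the reflection points tested with those vertices. The reflection point rejected in the turn is at distance $1+\beta$ from the old hinge. The new middle vertex is at distance $(6+21\beta)/8$ if $k=2$, and at least $(42+251\beta)/32$ if $k\ge4$. Both exceed $1+\beta$ on the relevant ranges. So the next hinge affects only the last expansion, which Lemma 3.2 covers.

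A standard round multiplies the aspect by $2^{k-1}(W/W')^2$. After the first standard round we have $\beta\le0.55$. The factor is then at least $1.01$, unless $0.4<\beta\le0.51$, where it is at least $0.77$.

Starting in that window, the next values of $\beta$ exceed $0.427$, $0.454$, $0.48$, $0.503$ and $0.52$ in turn, for as long as they remain in it. So the window is left within five rounds, with $\beta\in(0.51,0.53]$. The next round has factor at least $1.65$ and gives $\beta\le0.044$. The round after that has factor at least $4.3$. Since $0.77^5\cdot1.65\cdot4.3>1$, the claim follows. ∎

To *close* a chain of rounds, make a turn followed by eight expansions. The resulting shape is a continuous function of $\beta$ alone. Fix a compact neighborhood $\mathcal S$ of the set of these shapes. The resulting width and pitch are comparable to the width and aspect before closing. A sufficiently long flight, followed by any number of rounds and then closed, is a maneuver.

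We next use rounds to build a wall whose slope grows at a controlled rate. Here the vertical coordinate is called $z$.

**Lemma 3.4. (Climbing.)** Let $\mathcal E$ be a compact set of pairs $(\sigma,\Delta)$, where $\sigma\in[1,2]$ and $\Delta\subset\{x>0\}$ is free for $z+\sigma x$. There are $\gamma,\gamma_1,\delta>0$ with the following property. Given $X\ge1$, $(\sigma,\Delta)\in\mathcal E$ and a sufficiently small $\omega>0$, there are a convex $\Psi$ on $[0,\infty)$ and a run for $z+\Psi(x)$ from $\omega\Delta$ to a triangle $\Delta'\subset\{x>X\}$ such that:

(1) $\Psi(x)=\sigma x+\delta x^{1+\gamma}$ up to the front vertex of $\omega\Delta$, and $\Psi$ is strictly convex on $[0,X]$.

(2) $\Psi'(x)x^{-\gamma_1}$ is nondecreasing on $[1,X]$.

(3) $\Psi$ is affine on a neighborhood of $[x_0',\infty)$, and $\Delta'$ is free with shape in $\mathcal S$. All trial points other than $p_2'$ lie in $0<x<x_2'$.

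(4) The numbers $x_2'$, $W'$, $\alpha'$ and the final slope of $\Psi$ lie between positive constants depending only on $\mathcal E$ and $X$.

The bound on $\omega$ is uniform over $\mathcal E$.

**Proof.** A standard round multiplies $W$ by a bounded factor. By Lemma 3.3 we can choose $\gamma\in(0,1)$ so that any sequence of standard rounds multiplies $A/W^\gamma$ by at least $c$.

Fly on $z+\sigma x$ until the triangle is ready and $A\le W^\gamma$. For small $\omega$ this flight is long, and it ends with $A\asymp W^\gamma$ and $W<1$. Then make rounds, each with the least admissible $k$ for which $A\le W^\gamma$ at its end. These $k$ are bounded. A nonstandard round ends with $A\ge cW^\gamma$, by minimality of $k$. Hence $A\asymp W^\gamma$ throughout. Close the chain once a round ends in $x>X$.

The widths grow geometrically. A round of width $W$ therefore has its hinge at $x\asymp W$ and its trial points in $x\le CW$. The first hinge has bounded slope, and later hinges have slope $\asymp W^\gamma$. So the piecewise linear wall has slope at most $Cx^\gamma$ for $x\ge1$.

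All margins at width $W$ are at least $cW^{1+\gamma}$. Consequently, for small $\delta$, we may add $\delta x^{1+\gamma}$ to the wall, continued by its tangent beyond $X$. This does not change the run, and the final shape stays in $\mathcal S$. On $[1,X]$ we now have $x\Psi''\ge\delta\gamma x^\gamma\ge\gamma_1\Psi'$ in the sense of measures, which gives (2). The other statements follow from the construction. ∎

### 3.2. Motion along a wall

Label the vertices $L,M,R$ so that $x_L\le x_M\le x_R$, and put
$$s=x_M-x_L,\qquad l=x_R-x_M,\qquad t=l/s .$$
We consider two geometric operations.

- To *reflect* is to replace $R$ by $L+M-R$. This interchanges $s$ and $l$, and moves the leftmost abscissa left by the *gap* $l$.
- To *contract* is to replace $R$ by $(L+M+2R)/4$. This sends $t$ to $(2t-1)/4$ if $t\ge\frac12$, and to $(1-2t)/(3+2t)$ if $t<\frac12$.

Suppose we contract repeatedly and no gap vanishes. Then $t\to(\sqrt{33}-5)/4<\frac15$, and the ratio of successive gaps tends to McKinnon's number $\lambda=(1+\sqrt{33})/8<\frac{17}{20}$. So after $N$ contractions, for any large $N$, we have $l\le s/5$, and $l$ is at most $\frac{17}{20}$ of every earlier gap. The interval $t\in[\frac1{25},\frac3{10}]$ is invariant. On it $l\ge W/26$, and $N$ can be chosen uniformly.

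A *schedule with delay $N$* consists of $N$ such contractions followed by repeated *cycles*. In a cycle we reflect, contract until $t<\frac12$, and then contract $j$ more times. The number $j$ depends on the value of $t$ reached, as in the table below. In units where $s=1$ just after the reflection, the table also gives the resulting $(s_j,l_j)$ and bounds for the increasing function $q_j(t)=(t+\frac12)/(s_j+l_j/2)$.

| Range of $t$ | $j$ | $s_j$ | $l_j$ | $\inf q_j$ on the range | $q_j(0)$ |
|---|---|---|---|---|---|
| $[0,\frac17]$ | 0 | $1$ | $t$ | $1/2$ | $1/2$ |
| $[\frac3{14},\frac12)$ | 1 | $(3+2t)/4$ | $(1-2t)/4$ | $10/13$ | $4/7$ |
| $(\frac17,\frac3{16}]$ | 2 | $(11+2t)/16$ | $(1+6t)/16$ | $16/19$ | $16/23$ |
| $(\frac3{16},\frac3{14})$ | 3 | $(35+18t)/64$ | $(9-10t)/64$ | $64/61$ | $64/79$ |

If a reflection has gap zero, its cycle never ends. A triangle is *aligned* with an affine function $g$ if $x_L<x_M<x_R$ and $g(L)<g(M)<g(R)$.

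**Lemma 3.5. (Schedules.)**

(1) At a reflection, $l\le s/5$, and the gaps of all later reflections sum to at most $l/6$. At a contraction, they sum to at most $\frac{119}{120}l$. Within a cycle, every contraction has $l\ge W/8$.

(2) The aspect tends to infinity. At any time, the sum of the aspects since the first reflection is at most $C$ times the current aspect.

(3) If $g=z+\sigma x$, then some triangle of the schedule is not aligned with $g$.

**Proof.** On the range in row $j$, and for $i<j$, we have
$$l_j\le\tfrac17,\qquad l_j\le\tfrac15s_j,\qquad l_j\le\tfrac{17}{20}l_i,\qquad l_i\ge\tfrac18(s_i+l_i).$$
These inequalities are linear in $t$ and hold at the endpoints. Contractions with $t\ge\frac12$ have $l\ge\frac12$ in these units, and $l\ge W/3$. Part (1) follows, since $\frac76\cdot\frac{17}{20}=\frac{119}{120}$.

A contraction with $t\ge\frac12$ halves $t+\frac12$ and multiplies $W$ by at most $\frac23$. It therefore multiplies $A$ by at least $\frac98$. Any other contraction multiplies $A$ by at least $\frac12$. Since $t\ge5$ just after a reflection, a cycle contains $n\ge3$ contractions of the first kind.

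Let $d=s+l/2$, measured just before a reflection. A cycle divides $d$ by $2^nq_j(t)$ and divides the area by $2^{n+j}$. So it multiplies $\mathrm{area}/d^2$ by $2^{n-j}q_j(t)^2$, which is at least $1.1$ by the table. Thus the aspects grow geometrically from cycle to cycle. They also grow geometrically within a cycle, apart from at most four steps. This proves (2).

Suppose that all the triangles are aligned with $g$. The differences $g(M)-g(L)$ and $g(R)-g(M)$ then obey the same linear recurrences as $s$ and $l$. The corresponding quantity $d_g$ is divided in each cycle by at least $2^nq_j(0)$. Hence $\mathrm{area}/(d\,d_g)$ is multiplied by at least $2$, $1.75$, $1.17$ and $0.84$ for $j=0,1,2,3$ respectively.

A cycle with $j=3$ ends with $5.3<s/l<5.7$. The next cycle then reaches $t\in(0.225,0.275)$ and has $j=1$. So $\mathrm{area}/(d\,d_g)\to\infty$. But this ratio is bounded, because $d$ and $d_g$ are comparable to the extents of the triangle in the coordinates $x$ and $g$. ∎

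Put $c_0=10^{-4}$. The next lemma shows that any triangle placed against a steep wall can be made to fly away from it.

**Lemma 3.6. (Escape.)** Let $\mathcal T$ be a compact set of triangles of width 1. There are $K\ge10^5$, $\delta_1>0$ and a set $\mathcal E$ as in Lemma 3.4 with the following property. Each $T\in\mathcal T$ has a horizontal translate with $0<x_L<c_0$, a number $\sigma$, and a move sequence leading to a triangle $\Delta$ with $(\sigma,\Delta)\in\mathcal E$. This sequence is a run for every $f$ whose values at the points involved satisfy
$$|f-(z+\sigma x)|\le\delta_1\quad(x>0),\qquad f\ge z+K|x|\quad(x<0).$$
Its length is bounded, and no trial point lies to the right of the front vertex of $\Delta$.

**Proof.** First fix $T$, and regard $f$ as $g=z+\sigma x$ to the right of a vertical wall and as $+\infty$ to its left. Choose $\sigma\in(1,2)$ so that $g$ is injective on the countable set of rational affine combinations of the vertices. We choose the position of the wall last.

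Contract for as long as the triangle is aligned. If alignment never fails, use instead a schedule whose delay is so long that the reflection gaps sum to less than $c_0$. By Lemma 3.5(3), in either case we reach a first non-aligned triangle $T'$.

Place the wall just to the left of $T'$. By Lemma 3.5(1), the reflection point at each earlier contraction is behind the wall. So is the expansion point at each earlier reflection, since it lies $l+s/2$ to the left of the new vertex. The algorithm therefore makes exactly these moves.

Let $L$ be the worst among the leftmost vertices of $T'$. For now, regard every point with $x<x_L$ as being behind the wall. There are three cases.

*Case 1: $L$ is the worst vertex.* By Lemma 3.1(1), a flight follows. It stays in $x\ge x_L$ and becomes free.

*Case 2: $L$ is second.* Let $p$ be the best vertex and $q$ the worst. If $x_q\le x_p$, the reflection point lies in $x\ge x_L$ and is better than $p$. It or the expansion point is accepted, and Case 1 follows. If $x_q>x_p$, an inside contraction halves the distance from $q$ to $(L+p)/2$, which is better than $L$. After finitely many such steps, either $x_q\le x_p$ or Case 1 holds.

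*Case 3: $L$ is best.* Since $T'$ is not aligned, the worst vertex does not lie to the right of the second. So the reflection point lies in $x\ge x_L$ and is better than $L$. It or the expansion point is accepted, and Case 2 follows.

Only finitely many points were rejected, so the wall can be placed strictly between them and $L$, and within $c_0$ of the leftmost vertex of $T$. Continue the final flight until it is free and its front vertex is beyond all other trial points.

All comparisons are strict, and no point lies on the wall. The run thus persists for large finite $K$, for small $\delta_1$, and for all nearby $T$. A finite cover of $\mathcal T$ completes the proof. ∎

### 3.3. Crossing a valley

We need a valley whose left side is gentle at large scales and steep at small scales. Given $K\ge10^5$ and $\gamma_1>0$, choose a smooth function $\chi$ with $\chi=\log K$ on $(-\infty,1]$ and $\chi=-\log100$ on $[2,\infty)$. Put
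$$h(x)=\zeta x\,e^{\chi(\epsilon\log x)},\qquad V(x)=\begin{cases}x,&x\ge0,\\ h(-x),&x<0,\end{cases}$$
where $\zeta\in[1,2]$. Thus $h(x)=\zeta Kx$ for small $x$, and $h(x)=\zeta x/100$ for $x\ge R_0/2$, for some $R_0$ independent of $\zeta$.

We have $xh'/h=1+O(\epsilon)$ and $hh''/h'^2=O(\epsilon)$. Fix $\epsilon$ so small that $h$ is increasing, $h'h^{\gamma_1}$ is nondecreasing, and $h>1$ wherever $h$ is nonlinear.

If $\Psi$ is as in Lemma 3.4 and $X$ is large enough, then **$\Psi\circ V$ is convex.** This is clear where $h$ is linear, and at $0$. Elsewhere
$$(\Psi\circ h)'=[\Psi'(h)h^{-\gamma_1}]\,[h'h^{\gamma_1}]$$
is a product of positive nondecreasing functions.

**Lemma 3.7. (Crossing.)** For a suitable $\zeta$, apply the algorithm to $V(x)$, starting from a triangle with abscissae $-R_0,-\lambda R_0,0$. The vertex at $0$ remains best, and there is a run leading to abscissae $0<x_M<x_R$ with $\frac1{25}<t<\frac3{10}$ and with $x_R$ as small as desired.

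**Proof.** Since $\lambda$ is irrational, distinct rational affine combinations of the vertices have distinct abscissae. Choose $\zeta$ outside a countable set so that they also have distinct values of $V$. As $V$ is strictly unimodal with minimum at $0$, all iterations are strict and none is an expansion.

Let $q$ and $q'$ be the worst and second abscissae. As in [5, Lemma 5.1], consider $Q=(q-q'/2)^2+\frac34q'^2$. Reflections preserve $Q$. Since $q$ is not between $0$ and $q'$, we have $|q-q'/2|\ge|q'|/2$, so contractions multiply $Q$ by at most $\frac{13}{16}$. Consecutive reflections stay in a set of six points and decrease the worst value, so they cannot continue forever. Hence $Q\to0$, and eventually $V(x)=K'|x|$ at all negative trial points, where $K'=\zeta K$.

From then on, the following rules hold.

- If $q$ and $q'$ are both negative, the new point is positive.
- If $q>0>q'$, an inside contraction replaces $q$ by the positive point $(2q+q')/4$. This repeats until the negative point is worst.
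- If $q<0<q'$, a contraction gives $(3q'-2q)/4$ or $(q'+2q)/4$. The second occurs only when $q'+|q|>K'|q|$, so the new point is positive.

Thus both abscissae become positive. Inside contractions then follow as long as $K'l>s+l$. If this always holds, the ratio $t$ converges to a point of $(\frac1{25},\frac3{10})$, and we are done.

Otherwise there are two possibilities. An outside contraction may occur, giving $t=3+O(1/K)$. Or the point $-l$ is accepted, and the positive point is contracted until it lies between $(2K'-1)l/4$ and $K'l$. The next contraction then gives $t=3+O(1/K)$ or $t=\frac13+O(1/K)$.

The orbits $3\mapsto\frac58\mapsto\frac1{16}$ and $\frac13\mapsto\frac1{11}$ enter the invariant interval, and the condition $K'l>s+l$ holds from then on. ∎

## 4. Steering the Nelder-Mead Triangle

**Theorem 4.1. (Independent control of width and pitch.)** Let $\Delta$ be free. For each of the four choices of signs, there is a maneuver from $\Delta$ to a triangle with shape in $\mathcal S$ such that
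$$(W'/W)^{\pm1}>2\quad\text{and}\quad(\alpha'/\alpha)^{\pm1}>2 .$$

Flights and rounds increase the width. The main difficulty is to decrease it while losing only a bounded factor in pitch, and the next lemma does this.

**Lemma 4.1. (Braking.)** There are absolute constants $\kappa_0,c,C$ with the following property. For every free $\Delta$, every $\kappa\ge\kappa_0$ and every $\varepsilon>0$, there is a maneuver from $\Delta$ to a triangle with shape in $\mathcal S$ such that
$$W'\le\varepsilon W,\qquad c\alpha/\kappa\le\alpha'\le C\alpha/\kappa .$$

**Proof.** The triangle will shrink into a valley, escape at a very small scale, and then climb out along the right side. That climb builds the wall which rejected its earlier trial points. We describe the inward path first and then construct a function that produces it.

**(i) Constants.** Let $\varepsilon_0$ be a small absolute constant. Let $\mathcal T$ be the set of triangles of width 1, with a leftmost vertex at the origin, with aspect in $[\varepsilon_0,2\varepsilon_0]$, and with long edge of slope in $[-1,1]$.

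Obtain $K$ and $\mathcal E$ from Lemma 3.6, and then $\gamma,\gamma_1,\delta$ from Lemma 3.4. Fix $V$, $R_0$ and the run of Lemma 3.7. We take this run long enough that, at its end, $V$ is linear on each side of $0$ out to ten times the width. Choose $X$ larger than all abscissae in the run, and large enough for $\Psi\circ V$ to be convex.

Three large integers remain, chosen in this order: an absolute constant $N'$; then $m$, depending on $\Delta$ and $\kappa$; and finally $N$.

**(ii) The inward path.** The path has four stages.

(a) Make $m$ expansions, reaching $\Delta_m$ with pitch $\alpha_m\asymp\alpha$. Take its front vertex $B$ as a temporary origin, and put $z=\kappa(y+\alpha_mx)/\alpha_m$. Then $y$ is a positive multiple of $z-\kappa x$. In the coordinates $(x,z)$, the edge slopes of the last three triangles tend to zero as $m\to\infty$.

(b) Make $N$ inside contractions of the leftmost vertex. This is the mirror image of repeated contraction in Section 3.2. It starts with $t$ near $1/\nu\approx0.593$, after which $t\in[\frac1{25},\frac3{10}]$. Dilate both coordinates equally so that the final width is $R_0$. As $N\to\infty$, the abscissae relative to $B$ tend to $-R_0,-\lambda R_0,0$.

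(c) Apply the move sequence of Lemma 3.7.

(d) Apply the schedule with delay $N'$. Stop at the first triangle $T_*$ after the delay that has $A\ge\varepsilon_0$, and let $W_*$ be its width.

The triangles in (b) stay in the cone spanned at $B$ by $\Delta_m$. Stage (c) and the delay form a fixed finite sequence of moves. So, uniformly in large $N$, taking $m$ large makes the ratio of $z$-extent to width as small as we wish up to the end of the delay.

In the cycles, a contraction multiplies $A$ by at most 2. It changes the slope of the long edge by at most $2A$, because the new triangle lies inside the old one and has at least half its width. A reflection changes neither quantity. By Lemma 3.5(2), all these slopes are $O(\varepsilon_0)$.

For small $\varepsilon_0$, every triangle in (d) therefore has $z$-extent at most $W/100$, and $T_*/W_*$ is a translate of a member of $\mathcal T$. Moreover, $W_*\to0$ as $N'\to\infty$.

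**(iii) The function and the outward path.** Position $T_*$ as prescribed by Lemma 3.6, scaled by $W_*$. From now on the origin lies on the wall. That lemma supplies $\sigma$ and an escape. Apply Lemma 3.4 with $\omega=W_*$ to the triangle in which the escape ends, and put
$$f=z+\Psi(V(x)).$$
This function is convex, and $\Psi'\ge1$. The escape is a run for $f$, because the relative size of $\delta x^{1+\gamma}$ at that scale is $O(W_*^\gamma)$, and $\Psi(V(x))\ge K|x|$ at its negative trial points. The climb of Lemma 3.4 follows it.

For $x$ below an absolute negative constant, $f=z-\kappa'x+\mathrm{const}$, where $\kappa'$ is at most an absolute constant $\kappa_0$.

**(iv) Stage (d) is a run, after translations.** At a reflection the two right vertices may be close together, and either may be the worse one. We therefore position the triangles backward, starting from $T_*$.

A triangle preceding a contraction is positioned by its successor. Suppose instead that the successor of a reflection has been positioned at $(L-\mathbf l,L,M)$, where $\mathbf l=R-M$. It has two possible predecessors:
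$$(L,M,M+\mathbf l)\quad\text{and}\quad(L-\mathbf l,M-\mathbf l,M).$$
They are translates of each other. Reflecting $M+\mathbf l$ in the first, or $M-\mathbf l$ in the second, gives the successor.

Along the line through $M$ in direction $\mathbf l$, the function $f$ is strictly convex on the relevant segment, or is nonconstant and affine if $l=0$. So at least one of $M\pm\mathbf l$ is strictly worse than $M$. Choose the corresponding predecessor.

With this placement, the leftmost abscissa of each triangle is positive and is at most $c_0W_*$ plus the sum of the reflection gaps still to come. All vertices lie in $0<x\le3W$.

At a contraction, $l\ge W/26$, so $R$ is strictly worst. By Lemma 3.5(1), the reflection point has
$$x\le c_0W-l/120\le-c_0W .$$
There $V\ge Kc_0W\ge10W$, so the point is worse than $R$. The inside contraction is accepted by convexity.

At a reflection, $s\ge5W/6$, so $M$ is worse than both $L$ and $L-\mathbf l$. For either predecessor, the expansion point has
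$$x\le c_0W+\tfrac53l-\tfrac12s\le-c_0W,$$
and is worse than every vertex. So the reflection is strict.

**(v) Stages (c), (b) and (a) are runs.** The positions of these triangles are now determined. The abscissa of $B$ is positive and tends to zero as $N'\to\infty$.

In (c), the comparisons for $V$ have a fixed positive margin at the limiting configuration. Since $\Psi'\ge1$, they hold for $f$ when $N'$, $m$ and $N$ are large.

In (b), the two left vertices lie where $V=\zeta|x|/100$. The leftmost vertex exceeds the others in $V$ by at least $W/2600$, and every vertex has $V\le W/50$. The reflection point has $V\ge l\ge W/26$. For large $m$ these differences dominate the differences in $z$, so all these iterations are strict inside contractions.

Let $\xi$ be the abscissa of the rear vertex of $\Delta_m$. For large $N$ it lies in the region where $f$ is affine. Add $(\kappa-\kappa')(\xi-x)_+$ to $f$. This preserves convexity and does not affect stages (b)–(d) or the outward path. For $x\le\xi$, the function is now a positive multiple of $y$ plus a constant.

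Only the last two expansions of (a) test points to the right of $\xi$. Between the points compared in them, the $x$-dependent part of $f$ decreases from left to right by at least $cW$. This again dominates the differences in $z$, so they remain strict.

**(vi) Conclusion.** In the original coordinates, $f$ is a positive multiple of $y+\psi(x)$ plus a constant, and (M1) holds. The only trial points that can lie beyond the final front vertex are the reflection points of the inside contractions in (b). So (M2) holds.

By Lemma 3.4(4), the final width and pitch in the coordinates $(x,z)$ lie between absolute constants. Hence $\alpha'\asymp\alpha_m/\kappa$. In these coordinates the width of $\Delta$ tends to infinity with $N$, so $W'\le\varepsilon W$ for large $N$. ∎

**Proof of Theorem 4.1.** There are four cases.

- To increase $W$ and decrease $\alpha$, make a long flight and close. The aspect before closing tends to zero.
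- To increase both, fly until ready, make many standard rounds, and close. This works by Lemma 3.3.
- To decrease $W$ and increase $\alpha$, follow the preceding maneuver by Lemma 4.1 with $\kappa=\kappa_0$.
- To decrease both, use Lemma 4.1 with $\kappa$ large. ∎

Apply Lemma 2.1 to a compact neighborhood $\mathcal S'$ of $\mathcal S$, normalized by $W=\alpha=1$.

**Corollary 4.1.** Starting from a shape in $\mathcal S'$, maneuvers can be concatenated indefinitely using rescalings of finitely many $C^\infty$ functions. At each stage we may choose, independently, to multiply or divide each of $W$ and $\alpha$ by a factor in $[2,C]$. A stage has $D\asymp W$, turning $\Theta\asymp\alpha$, and margin at least $c\alpha W$. In its normalized coordinates, its trial points satisfy $|x|\le CW$ and $|y|\le C\alpha W$.

In particular, by always moving toward a target, we can eventually keep $W$ or $\alpha$ within a fixed factor of any positive sequence whose successive ratios tend to 1.

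## 5. Standard Nelder-Mead in Dimension 2: The Counterexamples

### 5.1. An infinitely differentiable function

**Theorem 5.1. (Convergence to a nonstationary point.)** There is a strictly convex $f\in C^\infty(\mathbb R^2)$ with bounded level sets, whose Hessian is positive definite on $\mathbb R^2\setminus\{0\}$ and which satisfies $\nabla f(0)=(0,1)$, with the following property. From some nondegenerate initial triangle, all three vertices of the standard Nelder-Mead algorithm converge to $0$.

**Proof.** Use Corollary 4.1 to keep $W_j\asymp j^{-2}$ while decreasing the pitch at every stage. Then $cC^{-j}\le\alpha_j\le C2^{-j}$.

Let $\xi_j$ be the abscissa of the rear vertex at stage $j$. The concatenated function is $y+\psi(x)$, where
$$\psi(x)=\sum_j\alpha_jW_j\,\psi_j\!\left(\frac{x-\xi_j}{W_j}\right)$$
and the $\psi_j$ come from a finite set. For $k\ge1$, the $k$th derivative of the $j$th term is bounded by $C_k\alpha_jW_j^{1-k}$, which is summable. So $\psi$ is convex and $C^\infty$, with bounded slope.

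The advances are summable, and so are the changes in function value. The triangles therefore converge to a point, and all points used in stage $j$ are within $C/j$ of it. After a translation and a shear, this point is the origin and $\psi=0$ on $[0,\infty)$.

Define $\phi$ on $[0,\infty)$ by $\phi(0)=\phi'(0)=0$ and $\phi''(t)=e^{-1/t}$, and put
$$f(x,y)=y+\psi(x)+\phi(x^2+y^2).$$
The last term is $C^\infty$ and grows like $\|p\|^4$. Its Hessian $2\phi'I+4\phi''pp^{T}$ is positive definite for $p\ne0$. So $f$ has all the stated properties as a function.

At the points used in a late stage $j$, the last term is at most $e^{-cj^2}$, whereas the margin is at least $cC^{-j}j^{-2}$. Started from the triangle of a sufficiently late stage, the algorithm therefore makes the same moves on $f$ as on $y+\psi(x)$. ∎

### 5.2. Endless circling of a level curve

**Theorem 5.2. (Nonconvergence of the triangles.)** There are a circle $\Gamma$ centered at $0$ and an everywhere twice differentiable function $f:\mathbb R^2\to\mathbb R$ such that:

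(1) $c_1I\preceq\nabla^2f\preceq c_2I$ everywhere, for some constants $0<c_1\le c_2$.

(2) $f$ is $C^\infty$ off $\Gamma$, its minimizer is $0$, and $\Gamma$ is one of its level curves.

(3) From some nondegenerate initial triangle, the standard Nelder-Mead triangles wind around $0$ infinitely often, and their set of limit points is exactly $\Gamma$.

**Proof.** We first construct the path on the universal cover of the punctured plane, and then obtain a convex function on the plane itself.

**(i) A finite supply of maneuvers.** Let $\mathcal K_0$ be the compact set of triangles that are free for $y$, with rear vertex $0$, shape in $\mathcal S'$, and $W,\alpha\in[1/C,C]$. Here $C$ is large enough that any free triangle can be steered into $\mathcal K_0$.

From any free triangle we can steer to $W\asymp1$ and $\alpha\asymp a$, remain there for many stages, and then return to $\mathcal K_0$. By Corollary 4.1, the total $\Theta-D$ can be made greater than $2$ by taking $a$ large, and less than $-2$ by taking $a$ small.

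Let $\mathcal K$ be a compact neighborhood of $\mathcal K_0$ among free triangles with rear vertex $0$. By Lemma 2.1, finitely many smooth maneuvers provide either inequality from every triangle of $\mathcal K$. Their normalized outputs lie in a compact subset of the interior of $\mathcal K$.

**(ii) The path.** Fix a small $\eta>0$, then a large integer $J$, and put $\varepsilon_j=j^{-2/3}$. Below, $o(1)$ tends to zero as $J\to\infty$, uniformly in $j\ge J$.

We construct triangles $\Delta_j$ with rear vertices $q_j$ at polar coordinates $(r_j,\theta_j)$, starting from $(r_J,\theta_J)=(1,0)$. We also choose functions $\psi_j$ from the supply. Put
$$F(r,\theta)=r+g(\theta),\qquad g(\theta)=-\tfrac12(1-\eta)\theta^2+\sum_{j\ge J}\varepsilon_j^2\,\psi_j\!\left(\frac{\theta-\theta_j}{\varepsilon_j}\right).$$
The numbers $e_j=g(\theta_j)/\varepsilon_j^2$ and $\sigma_j=g'(\theta_j)/\varepsilon_j$ depend only on earlier choices. In (iii) we bound them independently of $J$.

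Let $n_j$ and $\tau_j$ be the radial and tangential unit vectors at $q_j$. Define affine coordinates by
$$x=\varepsilon_j^{-1}\langle q-q_j,\tau_j\rangle,\qquad y=\varepsilon_j^{-2}\langle q-q_j,n_j\rangle+\sigma_jx .$$
We maintain inductively that $\Delta_j\in\mathcal K$ in these coordinates. Each stage changes the radius by $O(\varepsilon_j^2)$, so $r_j=1+o(1)$. For bounded $(x,y)$,
$$r=r_j+\varepsilon_j^2\Big(y-\sigma_jx+\frac{x^2}{2r_j}\Big)+O(\varepsilon_j^4),\qquad\theta=\theta_j+\frac{\varepsilon_jx}{r_j}+O(\varepsilon_j^3).$$
By (M1) and (M2), the earlier terms of the sum defining $g$ are affine at all points used in stage $j$. Omitting the later terms, we obtain at those points
$$\varepsilon_j^{-2}\big(F-F(q_j)\big)=y+\psi_j(x)+\tfrac12\eta x^2+o(1). \tag{5.1}$$
For small $\eta$ and large $J$, the chosen maneuver is therefore a run for this truncated function. The later terms are nonnegative, and they vanish at all its trial points except reflection points of inside contractions. So it is also a run for $F$.

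Let $\Delta_{j+1}$ be its output. At the vertices of $\Delta_{j+1}$ the new coordinates are bounded, and the new abscissa is $x-D_j+o(1)$. Comparing (5.1) at stages $j$ and $j+1$ shows that $\Delta_{j+1}$ is within $O(\eta)+o(1)$ of the normalized output. Hence it belongs to $\mathcal K$.

**(iii) Bounding $e_j$ and $\sigma_j$.** We have $\theta_{j+1}-\theta_j=\varepsilon_j(D_j+o(1))$, and
$$\sigma_{j+1}=\sigma_j+u_j,\qquad e_{j+1}=e_j+D_j(\sigma_j+v_j),$$
where
$$u_j=\Theta_j-(1-\eta)D_j+o(1),\qquad v_j=\frac{\psi_j(D_j)}{D_j}-\tfrac12(1-\eta)D_j+o(1).$$
So there is a constant $M$, depending only on the supply, with $1\le|u_j|\le M$, $|v_j|\le M$ and $D_j\le M$. The sign of $u_j$ is at our disposal.

We use a sliding-mode feedback rule (cf. [9]). Put $\mu=1/(M(4M+2))$ and $w_j=\sigma_j+\mu e_j$, and choose $u_j$ with sign opposite to that of $w_j$. We claim that
$$|w_j|\le M+1,\qquad\mu|e_j|\le2M+1 .$$
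Both quantities vanish at $j=J$. The two bounds give $|\sigma_j|\le3M+2$, and hence $\mu|e_{j+1}-e_j|\le1$. This preserves the first bound. The second is preserved because
$$\mu e_{j+1}=(1-\mu D_j)\mu e_j+\mu D_j(w_j+v_j)$$
is a convex combination. These bounds do not depend on $J$, so the induction closes. On $[\theta_j,\theta_{j+1}]$ we obtain
$$g=O(\varepsilon_j^2),\qquad g'=O(\varepsilon_j),\qquad-(1-\eta)\le g''\le C. \tag{5.2}$$

**(iv) A single-valued function.** Since $F(q_j)-F(q_{j+1})\asymp\varepsilon_j^2$, the values $F(q_j)$ decrease to a limit $r_\infty=1+o(1)$. We may assume $r_\infty\ge1-\eta/2$. Put
$$\rho_j=F(q_j)-r_\infty\asymp j^{-1/3}.$$
Then $\varepsilon_j\asymp\rho_j^2$, and the increments of both $\theta_j$ and $1/\rho_j$ are $\asymp\varepsilon_j$.

By smoothing the piecewise linear interpolant, choose $\vartheta$ with $\vartheta'\asymp1$, with $\vartheta''$ bounded, and with $|\vartheta(1/\rho_j)-\theta_j|\le\frac12$.

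Let $\chi$ and $\chi_0$ be smooth functions with values in $[0,1]$. Take $\chi=1$ on $[-1,1]$ and $\chi=0$ off $[-2,2]$. Take $\chi_0=0$ on $(-\infty,0]$ and $\chi_0=1$ on $[1,\infty)$. For a large constant $S$ and $\rho=r-r_\infty>0$, define
$$P(r,\theta)=\chi_0(1/\rho-S)\sum_{k\in\mathbb Z}g(\theta+2\pi k)\,\chi\big(\theta+2\pi k-\vartheta(1/\rho)\big),$$
and put $P=0$ for $r\le r_\infty$. At most one term of the sum is nonzero. The function $G=r+P$ is well defined on the plane.

The points used in stage $j$ have $1/\rho=1/\rho_j+O(\varepsilon_j)$ and $\theta=\theta_j+O(\varepsilon_j)$. So $G=F$ at all of them once $j$ is large.

Wherever a term of the sum is nonzero, (5.2) applies with $\varepsilon_j\asymp\rho^2$. Each $r$-derivative of a cutoff costs a factor $O(\rho^{-2})$. With constants independent of $S$, we therefore have
$$P=O(\rho^4),\qquad P_r,P_\theta=O(\rho^2),\qquad P_{rr},P_{r\theta},P_{\theta\theta}=O(1),$$
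$$P_{\theta\theta}\ge-(1-\eta)-O(\rho^2).$$
Since $\nabla P=O(\rho^2)$, the function $P$ is twice differentiable on $\Gamma=\{r=r_\infty\}$, with zero Hessian there. It is $C^\infty$ elsewhere.

**(v) Convexity.** On the support of $P$, the Hessian of $G$ is bounded, and $\nabla G$ is within $O(\rho^2)$ of the radial unit vector. For large $S$, the tangential entry of the Hessian satisfies
$$\frac{P_{\theta\theta}}{r^2}+\frac{1+P_r}{r}\ge\frac{r-1+\eta}{r^2}-O(\rho^2)\ge\frac\eta4 .$$
So $\nabla^2G$ is uniformly positive on vectors orthogonal to $\nabla G$. It follows that $\nabla^2G+\Lambda\nabla G\nabla G^T$ is uniformly positive definite there for some large $\Lambda$.

We finish with the classical device of composing with a rapidly growing function (see [2]). Let $\Phi(t)=e^{\Lambda t^2}$ on $[0,2]$, continued smoothly with $\Phi''$ positive and eventually constant. Put $f=\Phi(G)$. Then
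$$\nabla^2f=\Phi'(G)\,\nabla^2G+\Phi''(G)\,\nabla G\nabla G^T .$$
Since $\Phi''\ge\Lambda\Phi'$ on $[\frac12,2]$, statement (1) holds on the support of $P$. Elsewhere $f=\Phi(r)$, and (1) is immediate. Statement (2) follows as well.

The functions $f$ and $G$ give the same comparisons. Started from $\Delta_j$ with $j$ large, the algorithm follows the constructed path. Its radius tends to $r_\infty$. Its angular increments tend to zero, and their sum diverges because $\sum\varepsilon_j=\infty$. This proves (3). ∎

## 6. Conclusions and Open Questions

For the standard Nelder-Mead method in the plane, strict convexity and infinite differentiability do not ensure convergence to the minimizer. A bounded, uniformly positive definite Hessian does not even ensure convergence to a point, if that Hessian may be discontinuous. In particular, the conclusion of [5] that the diameters tend to zero cannot be strengthened to convergence of the triangles.

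Our constructions depend on curvature that varies by a large factor across a single small triangle. This cannot happen near a point where the Hessian is continuous and positive definite. The results therefore leave three questions open:

1. Does the standard method converge to the minimizer of every $C^2$ function on $\mathbb R^2$ with bounded level sets and positive definite Hessian, and in particular of $x^2+y^2$?
2. Can it fail on a real-analytic strictly convex function of two variables? In Theorem 5.1, $f-y$ vanishes to infinite order at the limit point.
3. Can either kind of failure occur, on such convex functions, for an open set of initial triangles? We have proved only that suitable initial triangles exist.
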